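\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Xs}{X^{\ast}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\on}[1]{|#1|_{\circ}}

\begin{document}
\title{State Evolution and Phase Transition of TARM Without Decoupling Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The TARM algorithm of Xue, Yuan, Ma and Ma recovers a low-rank matrix by alternating a linear step with a corrected truncated SVD. Its state evolution was derived from two unproved assumptions, and the later theory for Lipschitz denoisers does not apply to it. In this paper, we prove state evolution for the unmodified algorithm with right-orthogonally invariant measurements, using neither assumption. The rank may be fixed, sublinear or proportional to the dimension, and no spectral gap is needed at the truncation point. The result corrects the transfer function proposed earlier. At proportional rank, we also control all iterations at once and obtain exact recovery at a sharp linear rate. At sublinear rank, we determine the phase transition. For square matrices it lies between $1$ and $5/2$ times the number of degrees of freedom, and the lower value is attained whenever the condition number is at most $\sqrt3$.
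\end{abstract}

\section{Introduction}
Many tasks in imaging, control and data analysis require estimating a large matrix from far fewer measurements than it has entries. A standard model is
\begin{equation}
\boldsymbol y=\mathcal A(\Xs)+\boldsymbol n\in\mathbb R^m,
\end{equation}
where $\Xs\in\mathbb R^{n_1\times n_2}$ has rank at most $r$, $\mathcal A$ is linear, and $\boldsymbol n\sim\mathcal N(0,\sigma^2I)$ is independent of $\mathcal A$. We take $n_1\le n_2$ and write $n=n_1n_2$. The number of degrees of freedom is $d=r(n_1+n_2-r)$.

Nuclear norm minimization \cite{rfp} has a known phase transition for Gaussian $\mathcal A$. For square matrices with $r\ll n_1$, it lies at $m\approx3d$ \cite{dg,almt}. Hard thresholding methods \cite{svp,niht} are cheaper, and recent analyses of nonconvex methods reach $m=O(d)$ with a constant depending on the condition number \cite{sz,wcxy}. Romanov and Gavish \cite{rg} observed numerically that approximate message passing (AMP) with a suitable shrinker succeeds near $m=d$. Xue, Yuan, Ma and Ma \cite{tarm} made a similar observation for their turbo-type algorithm, TARM.

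The main theoretical result of \cite{tarm}, its Theorems 1 and 2, is a scalar recursion, or state evolution, for the error of TARM. It assumes that, at every iteration, the current error is independent of the right singular vectors of $\mathcal A$, and the error entering the denoiser is i.i.d.\ Gaussian. A proof without these assumptions was left open.

The conditioning method \cite{bm,vamp,tak} proves state evolution for separable Lipschitz denoisers. It was extended to non-separable Lipschitz denoisers in \cite{bmn}; see \cite{lwf} for universality. The closest work is that of Fletcher et al.\ \cite{fletcher}, which treats right-orthogonally invariant operators and covers soft thresholding of singular values. Vanishing sampling ratios are treated for sparse vectors in \cite{taksub}, and discontinuous denoisers in AMP are studied in \cite{rta}. To our knowledge, no existing result covers TARM. Its denoiser is non-separable and discontinuous. Moreover, the algorithm uses the divergence of this denoiser, which is unbounded and depends on the spacing of consecutive singular values. Approximating the input by a Gaussian matrix in norm therefore does not control the next iterate.

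In this paper, we remove both assumptions and correct the recursion (Theorem \ref{th:se}). Our result also covers $r=o(n_1)$, where $m/n\to0$. The main step bounds the divergence from below through the limiting spectrum, and from above in conditional mean through convexity. The two bounds coincide. We then prove exact recovery (Theorem \ref{th:exact}) and characterize the spectra for which TARM reaches $m\approx d$ at sublinear rank (Theorem \ref{th:pt}).

\section{The TARM Algorithm}
\subsection{Algorithm Description}
Let $\D(R)$ be a best rank-$r$ approximation of $R$. Starting from $X^{(0)}=0$, TARM computes
\begin{subequations}\label{alg}
\begin{align}
R^{(t)}&=X^{(t-1)}+\mu\,\mathcal A^T\big(\boldsymbol y-\mathcal A(X^{(t-1)})\big),\\
Z^{(t)}&=\D(R^{(t)}),\qquad X^{(t)}=c_t\big(Z^{(t)}-\alpha_tR^{(t)}\big).
\end{align}
\end{subequations}
The two lines are called Module A and Module B. The output is $Z^{(t)}$.

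\subsection{The Parameters}
We use the parameters prescribed in \cite[Sec.~III]{tarm}:
\begin{equation}
\mu=\frac nm,\qquad \alpha_t=\frac1n\dv\D(R^{(t)}),\qquad
c_t=\frac{\ip{Z^{(t)}-\alpha_tR^{(t)}}{R^{(t)}}}{\|Z^{(t)}-\alpha_tR^{(t)}\|_F^2}.
\end{equation}
If one of them is undefined, we set $X^{(t)}=0$. This has vanishing probability in our theorems.

Let $R=\sum_i\sigma_iu_iv_i^T$ with $\sigma_r>\sigma_{r+1}$, and complete the $v_i$ to an orthonormal basis. Then $\D$ is smooth near $R$, and its differential $H$ is symmetric \cite{cst}. It has eigenvalue $1$ on $u_iv_j^T$ when $i\le r$ and either $j\le r$ or $j>n_1$. It has
\begin{equation}\label{eig}
\text{eigenvalue }\frac{\sigma_i}{\sigma_i\mp\sigma_j}\ \text{ on }\ w_{ij}^\pm=\frac{u_iv_j^T\pm u_jv_i^T}{\sqrt2},\qquad i\le r<j\le n_1,
\end{equation}
and its other eigenvalues are zero. Hence
\begin{equation}\label{div}
\dv\D(R)=\tr H=r^2+r(n_2-n_1)+2\sum_{i\le r<j}\frac{\sigma_i^2}{\sigma_i^2-\sigma_j^2}
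=d+2\sum_{i\le r<j}\frac{\sigma_j^2}{\sigma_i^2-\sigma_j^2}.
\end{equation}

\section{Low-rank Matrix Recovery}
\subsection{Preliminaries}
We identify matrices with vectors in $\mathbb R^n$. Let $A$ be the matrix of $\mathcal A$, and put $B=I-\mu A^TA$. The following hypotheses apply throughout.
\begin{itemize}
\item \emph{Dimensions.} We have $n_1\to\infty$, $n_1/n_2\to\rho\in(0,1]$ and $\ell_n=r/n_1\to\ell\in[0,1)$. Also $m\le n$, and $m/d$ has a positive finite limit.
\item \emph{Signal.} The matrix $\Xs$ is deterministic, with $\|\Xs\|_F=1$. The numbers $x_i=r\sigma_i^2(\Xs)$, $i\le r$, are uniformly bounded, and their empirical law converges to $\nu$.
\item \emph{Operator.} We have $A=U\Sigma V^T$ with $U$ orthogonal and $V$ Haar orthogonal. The singular values are deterministic and uniformly bounded, and $\tr(A^TA)/m\to1$. The limits
\begin{equation}
\chi=\lim\ell_n\frac{\tr B^2}{n}>0,\qquad \varsigma=\lim\ell_n\frac{n^2\sigma^2}{m}<\infty
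\end{equation}
exist.
\end{itemize}
Random $\Xs$ and $\Sigma$ independent of $V$ and the noise are covered by conditioning. Partial orthogonal operators ($AA^T=I$) have $\chi=\lim\ell_n(n/m-1)$. Gaussian operators, with i.i.d.\ $\mathcal N(0,1/n)$ entries, have $\chi=\lim\ell_nn/m$. We write
\[
\beta=1+\rho-\rho\ell,\qquad \gamma=\ell\beta=\lim\frac dn,\qquad \iota=\int x^{-1}d\nu\in[1,\infty].
\]

For $u>0$ we define two probability laws $\pi_u^+$ and $\pi_u^-$. Let $\bar\nu=(1-\ell)\delta_0+\ell\nu$. Let $\pi_u$ be the information-plus-noise law \cite{ds1}, whose Stieltjes transform $s(z)=\int(y-z)^{-1}d\pi_u(y)$ satisfies
\begin{equation}\label{ds}
s=\int\frac{d\bar\nu(x)}{x/b-zb+u(1-\rho)},\qquad b=1+\rho us.
\end{equation}
If $\ell>0$, then $\pi_u^+$ is the upper part of $\pi_u$ of mass $\ell$ and $\pi_u^-$ is the rest, both normalized. If $\ell=0$, then $\pi_u^-=\pi_u$ is a Marchenko--Pastur law, and $\pi_u^+$ is the image of $\nu$ under
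\begin{equation}\label{spike}
y_u(x)=\frac{(\bar x+u)(\bar x+\rho u)}{\bar x},\qquad \bar x=\max(x,\sqrt\rho\,u).
\end{equation}
In both cases, let
\begin{equation}
F(u)=\int y\,d\pi_u^+(y),\qquad F(0)=1.
\end{equation}

\subsection{State Evolution}
Let $G$ have i.i.d.\ $\mathcal N(0,1/(rn_2))$ entries. The next lemma, proved in Appendix \ref{ap:gauss}, describes an exactly Gaussian input.

\begin{lemma}\label{le:gauss}
Let $u>0$ and $y_i=r\sigma_i^2(\Xs+\sqrt u\,G)$.

(a) In probability, the empirical laws of $(y_i)_{i\le r}$ and $(y_j)_{j>r}$ converge to $\pi_u^+$ and $\pi_u^-$, and $y_r$ is bounded away from zero.

(b) The function $F$ is continuously differentiable on $(0,\infty)$, with
\begin{equation}\label{Fp}
F'(u)=1-\rho+\rho\ell+2\rho(1-\ell)\iint\frac{y}{y-y'}\,d\pi_u^+(y)\,d\pi_u^-(y').
\end{equation}

(c) There is an absolute constant $c_0>0$ such that, if $\nu$ is supported in $[x_-,\infty)$ and $u\le c_0x_-$, then $F(u)=1+\beta u+(1-\gamma)\rho\iota u^2$.
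\end{lemma}

Define
\begin{equation}\label{g}
F_1=F-(u+\ell)F',\qquad F_2=(1-2\ell F')F+\ell(u+\ell)F'^2,\qquad g=1-\frac{F_1^2}{F_2}.
\end{equation}
Here $F_2>0$. This is clear for $\ell=0$. For $\ell>0$ we have $F_2=(1-\ell F')^2F+\ell F'^2(u+\ell-\ell F)$, and $u+\ell-\ell F=(1-\ell)\int y\,d\pi_u^->0$. The state evolution is
\begin{equation}\label{se}
\tau_0=1,\qquad u_t=\chi\tau_{t-1}+\varsigma,\qquad \tau_t=g(u_t).
\end{equation}
Our main theorem is proved in Appendices \ref{ap:B} and \ref{ap:se}.

\begin{theorem}\label{th:se}
Fix $t\ge1$, and suppose that $\tau_s\ne1$ for $1\le s<t$. Then $u_t,\tau_t>0$ and, in probability,
\begin{gather*}
\ell_n\|R^{(t)}-\Xs\|_F^2\to u_t,\qquad \alpha_t/\ell_n\to F'(u_t),\qquad c_t\to F_1(u_t)/F_2(u_t),\\
\|X^{(t)}-\Xs\|_F^2\to\tau_t,\qquad \|Z^{(t)}-\Xs\|_F^2\to1-F(u_t)+2u_tF'(u_t).
\end{gather*}
\end{theorem}

\begin{remark}
We always have $\tau_s\le1$. The excluded case $\tau_s=1$ means $\|X^{(s)}\|_F\to0$, so that the algorithm has returned to its starting point. It cannot occur when $\tau_t\to0$, or in the setting of Theorem \ref{th:pt}.
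\end{remark}

\begin{remark}
By Lemma \ref{le:gauss}(c), if $\nu$ is supported away from zero, then
\begin{equation}\label{exp}
g(u)=\frac{\beta}{1-\gamma}\,u+\frac{3(1-\gamma)\rho\iota-\beta^2}{(1-\gamma)^2}\,u^2+O(u^3).
\end{equation}
In the variable $v=u/\ell$ of \cite{tarm}, the slope at zero is therefore $\gamma/(1-\gamma)$. The function in \cite[Th.~2]{tarm} has slope $\gamma/(1-\gamma)-\rho\ell^2/(1-\gamma)^2$. For $\rho=1$ and $\ell=1/2$ this equals $-1$, whereas the correct value is $3$. The discrepancy comes from applying a finite-rank outlier formula at proportional rank, and it is small for small $\ell$. Also, in the normalization of \cite[Th.~1]{tarm}, the noise term should be $\sigma^2n/m$.
\end{remark}

\subsection{Exact Recovery}
Theorem \ref{th:se} concerns a fixed iteration. The convergence theorem in \cite[App.~B]{tarm} concerns all iterations, but assumes restricted isometry at rank $n_1$, which forces $m\ge n$. The following result, proved in Appendix \ref{ap:exact}, applies with $m<n$.

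We say that $A$ has \emph{no outliers} if the empirical spectral law of $A^TA$ converges, and the largest distance from an eigenvalue to the limiting support tends to zero. Partial orthogonal and Gaussian operators have this property.

\begin{theorem}\label{th:exact}
Let $\ell>0$ and $\sigma=0$, let the $x_i$ be bounded away from zero, and let $A$ have no outliers. Suppose that $\tau_t\to0$ and $\kappa:=\chi\beta/(1-\gamma)<1$. Both conditions hold if $\chi\sup_{u>0}g(u)/u<1$. Then, for each $\kappa_1\in(\kappa,1)$, there is a constant $C$ such that, with probability tending to one,
\begin{equation}\label{all}
\|X^{(t)}-\Xs\|_F^2+\|Z^{(t)}-\Xs\|_F^2\le C\kappa_1^t\qquad\text{for all }t\ge1.
\end{equation}
This is false for every $\kappa_1<\kappa$. Moreover, $\sup_{t}\big|\|X^{(t)}-\Xs\|_F^2-\tau_t\big|\to0$ in probability.
\end{theorem}

\subsection{Phase Transition}
We say that TARM \emph{succeeds} if the large-system limit of $\|Z^{(t)}-\Xs\|_F^2$ tends to zero as $t\to\infty$. The next two results are proved in Appendix \ref{ap:pt}.

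\begin{theorem}\label{th:pt}
Let $\ell=0$, $\sigma=0$ and $m/d\to\xi\ge1$, and let $A$ be partial orthogonal or Gaussian. Put
\[
\xi^\ast=\sup_{u>0}\frac1{(1+\rho)u}\left(1-\frac{\big(\int(x-\rho u^2/x)_+\,d\nu\big)^2}{\int y_u(x)\,d\nu}\right).
\]

(a) TARM succeeds if $\xi>\xi^\ast$, with $\tau_t\le(\xi^\ast/\xi)^t$. It does not succeed if $\xi<\xi^\ast$.

(b) We have $\xi^\ast\ge1$, with equality if and only if $3\rho\iota\le(1+\rho)^2$.

(c) The supremum of $\xi^\ast$ over all compactly supported $\nu$ of mean one is $1+3\sqrt\rho/(1+\rho)$.
\end{theorem}

\begin{remark}
If $\sigma_1(\Xs)/\sigma_r(\Xs)\le\sqrt3$, the Kantorovich inequality gives $\iota\le4/3$, so $\xi^\ast=1$. For $\rho=1$, two equally weighted singular values show that $\sqrt3$ is sharp. The constant in (c) is $5/2$ for $\rho=1$, which matches the worst-case risk of the truncated SVD in \cite{gd}. For every $\rho$ it is below the corresponding constant $2+2\sqrt\rho/(1+\rho)$ of nuclear norm minimization \cite{dg,almt}.
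\end{remark}

\begin{corollary}\label{co}
Fix $\rho$, $\eta>0$ and $0<x_-<x_+$. There is $\ell_0>0$ with the following property. Let $0<\ell<\ell_0$, all $x_i\in[x_-,x_+]$, $3\rho\iota\le(1+\rho)^2-\eta$ and $\sigma=0$. If $A$ is partial orthogonal and $m/n\to\delta\in(\gamma,1)$, then the conclusions of Theorem \ref{th:exact} hold with
\[
\kappa=\frac{\gamma(1-\delta)}{\delta(1-\gamma)}.
\]
\end{corollary}

The condition $\delta>\gamma$ says exactly that $\lim m/d>1$. The corollary covers the products of Gaussian factors used as signals in \cite{tarm}, since their $x_i$ are close to one when $\ell$ is small.

\section{Conclusions}
We have established a corrected state evolution for TARM, in probability, without assumptions on the distribution of its iterates. It yields exact recovery at proportional rank and an explicit phase transition at sublinear rank. The all-iterations bound is proved only for noiseless measurements and $\ell>0$. Our proofs use Haar invariance, so they do not cover matrix completion or subsampled cosine transforms.

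\appendices
\section{Proof of Lemma \ref{le:gauss}}\label{ap:gauss}
Auxiliary symbols are local to each appendix. We use the norm $\on M=\sqrt r\,\|M\|_{\rm op}$, for which $\on G\to1+\sqrt\rho$.

\subsection{The Case $\ell>0$}
By \cite{ds1}, the empirical law of all the $y_i$ converges to $\pi_u$. We recall a bound from \cite{ds2}. For $\Im z>0$, take imaginary parts in \eqref{ds} and in \eqref{ds} multiplied by $z$, and apply Cauchy--Schwarz. This gives
\[
\Im s\ge\Im(zb)|s|^2\ge\rho u\,\Im(zs)|s|^2,\qquad \Im(zs)\ge\rho u\,\Im s\,|zs|^2.
\]
Thus $|s|^2\le1/(\rho u|z|)$, and $\pi_u$ has a density bounded by $(\rho uy)^{-1/2}/\pi$. Part (a) follows.

Let $\psi'$ be smooth and constant outside a compact set. Apply the heat equation to $n_1^{-1}\sum_i\psi(y_i)$, whose Laplacian is
\[
\frac{2r}{n_1}\Big[\sum_i\big((n_2-n_1+1)\psi'(y_i)+2y_i\psi''(y_i)\big)+\sum_{i\ne j}\frac{y_i\psi'(y_i)-y_j\psi'(y_j)}{y_i-y_j}\Big].
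\]
Passing to the limit in the equation integrated over $u$ gives
\begin{equation}\label{heat}
\frac{d}{du}\int\psi\,d\pi_u=(1-\rho)\int\psi'd\pi_u+\rho\iint\frac{y\psi'(y)-y'\psi'(y')}{y-y'}\,d\pi_u\,d\pi_u.
\end{equation}
For $\psi'=1_{(a,\infty)}$, the right side is
\[
k(a,u)=(1-\rho)\pi_u(a,\infty)+\rho\,\pi_u(a,\infty)^2+2\rho\iint_{y>a>y'}\frac y{y-y'}\,d\pi_u\,d\pi_u.
\]
By the density bound, an $\epsilon$-neighbourhood of $(a,a)$ contributes $O(\epsilon)$, locally uniformly in $a,u>0$. Since $\pi_u$ is weakly continuous in $u$, the function $k$ is continuous. Smoothing the indicator in \eqref{heat} now shows that $\Phi(a,u)=\ell a+\int(y-a)_+d\pi_u$ satisfies $\partial_u\Phi=k$.

We have $\ell F(u)=\min_a\Phi(a,u)$. The minimizers satisfy $\pi_u(a,\infty)=\ell$. They lie in a compact subset of $(0,\infty)$, locally uniformly in $u$, and they all give the same value of $k$. By the envelope theorem, $\ell F'$ equals this value and is continuous. This proves (b).

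For (c), take $c_0$ small. Weyl's inequality shows that $\pi_u^-$ is supported in $[0,x_-/4]$ and $\pi_u^+$ in $[3x_-/4,\infty)$. On the circle $|z|=x_-/2$ we have $b=1+O(c_0)$. Hence $w=zb^2-u(1-\rho)b$ winds once around zero and stays in $|w|<x_-$. Put
\[
f(w)=\int\frac{d\bar\nu(x)}{x-w},\qquad a(w)=w(1-\rho uf)+u(1-\rho).
\]
Equation \eqref{ds} gives $s=bf$, $1/b=1-\rho uf$ and $z=(1-\rho uf)a$. Therefore
\[
zs\,dz=fa\,da-\tfrac12\rho u\,d(f^2a^2).
\]
Inside the contour, $a$ is analytic and $f$ has one pole, at zero, with residue $-(1-\ell)$. Consequently
\[
u+\ell-\ell F=-\frac1{2\pi i}\oint zs\,dz=(1-\ell)a(0)a'(0)=(1-\ell)(1-\rho\ell)\,u\,(1-\rho\ell\iota u).
\]
Since $(1-\ell)(1-\rho\ell)=1-\gamma$, this is (c).

\subsection{The Case $\ell=0$}
We adapt the fixed-rank argument of \cite{bgn}; see \cite{bdf} for the divergence at fixed rank. A perturbation of rank $o(n_1)$ preserves the Marchenko--Pastur limit. This gives the convergence to $\pi_u^-$, and $y_r\ge(1+\sqrt\rho)^2u-o(1)$.

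Fix $x>\sqrt\rho\,u$ and put $y=y_u(x)$. By \eqref{ds}, $-s(y)=1/(x+\rho u)$. Write the symmetric dilation of $\sqrt r(\Xs+\sqrt uG)$ as $\Gamma+W\Theta W^T$. Here $\Gamma$ is the noise part, $W$ is block diagonal and contains the left and right singular frames of $\Xs$, and $\Theta$ is the dilation of $\operatorname{diag}(\sqrt{x_i})$. By invariance, the two frames may be taken independent and Haar.

Let $K=W^T(\sqrt y-\Gamma)^{-1}W$. Given a typical $\Gamma$, each quadratic form of $K$ deviates from its mean by more than $\epsilon$ with probability at most $2e^{-c_\epsilon n_1}$. A net of size $9^{2r}=e^{o(n_1)}$ gives $\|K-\operatorname{diag}(k_1I,k_2I)\|_{\rm op}\to0$, where
\[
k_1=\frac{\sqrt y}{x+\rho u},\qquad k_2=\rho k_1+\frac{1-\rho}{\sqrt y},\qquad k_1k_2=\frac1x.
\]
By inertia, the number of $y_i>y$ equals the number of eigenvalues of $K^{1/2}\Theta K^{1/2}$ above one. These eigenvalues are $\pm\sqrt{x_i/x}+o(1)$, uniformly in $i$. Using finite grids of $x$, we obtain $\max_{i\le r}|y_i-y_u(x_i)|\to0$, which proves (a).

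Both sides of \eqref{Fp} equal $\int(1+\rho+2\rho u/\bar x)\,d\nu$, which proves (b). Part (c) is immediate from \eqref{spike}.\hfill$\square$

\section{Analysis of Module B for Dependent Inputs}\label{ap:B}
In this appendix and the next, limits and the symbols $o(\cdot)$ and $O(\cdot)$ are in probability. We use
\begin{equation}\label{norms}
\sqrt{\ell_n}\,\|M\|_F\le\on M,\qquad |\ip YM|\le\|Y\|_F\on M\quad\text{if }\operatorname{rank}Y\le r.
\end{equation}
The function
\[
\varphi(R)=\tfrac12\|\D(R)\|_F^2=\max_{\operatorname{rank}Y\le r}\big\{\ip RY-\tfrac12\|Y\|_F^2\big\}
\]
is convex, and every best rank-$r$ approximation of $R$ is a subgradient. Also, $\sqrt{2\varphi}$ is a norm bounded by both $\|\cdot\|_F$ and $\on\cdot$.

Let $G_1,\dots,G_t$ be independent copies of $G$. We consider inputs satisfying
\begin{equation}\label{rep}
\Big|R-\Xs-\sum_{j\le t}b_jG_j\Big|_\circ\to0,\qquad b=O(1),
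\end{equation}
where the vector $b$ may depend on the $G_j$ in any way.

\begin{lemma}\label{le:conv}
Under \eqref{rep}, $2\varphi(R)=F(\|b\|^2)+o(1)$ and $\on{R-\Xs}\le2\|b\|+o(1)$. If $\|b\|^2\to u>0$, then Lemma \ref{le:gauss}(a) holds for $R$, and $\ip{\D(R)}{G_j}=b_jF'(u)+o(1)$.
\end{lemma}
\begin{proof}
For deterministic $b$, the sum $\sum b_jG_j$ has the law of $\|b\|G$. Changing $b$ by $\epsilon$ changes this sum by $O(\epsilon)$ in $\on\cdot$. A finite net and Weyl's inequality prove all claims but the last. By convexity,
\[
\pm\epsilon\ip{\D(R)}{G_j}\le\varphi(R\pm\epsilon G_j)-\varphi(R)=\tfrac12\big[F(u\pm2\epsilon b_j+\epsilon^2)-F(u)\big]+o(1).
\]
Divide by $\epsilon$ and let $\epsilon\downarrow0$.
\end{proof}

We say that $R$ in \eqref{rep} has a \emph{fresh component} if $R=M+\omega$ and the following hold for some $\sigma$-field $\cF$ independent of $G_t$:
\begin{itemize}
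\item $M$, $b_t>0$ and a subspace $\cE$ of bounded dimension $k$ are $\cF$-measurable, and $1/b_t=O(1)$;
\item given $\cF$, the matrix $\omega$ is uniform on the sphere of radius $\varrho=b_t/\sqrt{\ell_n}$ in $\cE^\perp$;
\item $\on{\omega-b_tG_t}\to0$.
\end{itemize}
Write $[Y,R]=YR^T-RY^T$. Note that $\sqrt r\,\|[Y,R]\|_F\le2\|Y\|_F\on R$.

\begin{lemma}\label{le:fresh}
If $R$ has a fresh component, there is a random $C=O(1)$ such that, with probability tending to one,
\begin{equation}\label{comm}
\|Y\|_F\le C\big(\sqrt r\,\|[Y,R]\|_F+\dist(Y,\cE)\big)\qquad\text{for all }Y.
\end{equation}
\end{lemma}
\begin{proof}
Let $Y\in\cE$ be $\cF$-measurable with $\|Y\|_F=1$. The linear map $[Y,\cdot]$ has norm at most $2$ and squared Hilbert--Schmidt norm $2(n_1-1)$. Given $\cF$, the variable $\sqrt r\,\|[Y,M+b_tG_t]\|_F$ thus has second moment at least $2b_t^2(n_1-1)/n_2$. Its variance is at most $4b_t^2/n_2$, by the Gaussian Poincar\'e inequality.

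Since $\on R=O(1)$, a finite net in the unit sphere of $\cE$ gives $\sqrt r\,\|[Y,R]\|_F\ge b_t\sqrt\rho\,\|Y\|_F$ for all $Y\in\cE$, with probability tending to one. For general $Y$, apply this to its projection onto $\cE$.
\end{proof}

For an exactly Gaussian input, Stein's identity for $\D$ is known \cite{hansen}. We need the realized divergence at a dependent input.

\begin{lemma}\label{le:div}
If $R$ has a fresh component and $\|b\|^2\to u>0$, then $\sigma_r(R)>\sigma_{r+1}(R)$ with probability tending to one, and $\dv\D(R)/(rn_2)\to F'(u)$.
\end{lemma}
\begin{proof}
Let $P$ project onto the tangent space $\cE^\perp\cap\omega^\perp$ of the sphere. Put $S=\tr(PH)$ if $\sigma_r>\sigma_{r+1}$, and $S=0$ otherwise.

\emph{Step 1: nearly equal singular values.} Fix $\eta>0$. Choose a deterministic $C\ge1$ for which \eqref{comm} and $\on R\le C$ hold with probability at least $1-\eta$ for large $n$. Let $L\ge2C^2$. Direct calculation gives $\|[w_{ij}^+,R]\|_F=\sigma_i-\sigma_j$. If $\sigma_i-\sigma_j\le\sigma_i/L$, then \eqref{comm} yields $\dist(w_{ij}^+,\cE)\ge1/(2C)$. Also $|\ip{w_{ij}^+}\omega|/\varrho\le\sqrt2\|\omega\|_{\rm op}/\varrho=O(n_1^{-1/2})$. Hence, with probability at least $1-\eta-o(1)$,
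\begin{equation}\label{tang}
\|Pw_{ij}^+\|_F^2\ge\frac1{5C^2}\quad\text{whenever }i\le r<j\text{ and }\sigma_i-\sigma_j\le\sigma_i/L.
\end{equation}

Suppose that $\sigma_r=\sigma_{r+1}>0$. The singular pairs $(u_r\pm u_{r+1},v_r\pm v_{r+1})/\sqrt2$ then give two subgradients of $\varphi$ that differ by $\sqrt2\sigma_rw^+_{r,r+1}$. By Rademacher's theorem, the restriction of $\varphi(M+\cdot)$ to the sphere is almost surely differentiable at $\omega$. This forces $Pw_{r,r+1}^+=0$, contrary to \eqref{tang}. As $\eta$ is arbitrary and $\sigma_r>0$ by Lemma \ref{le:conv}, the first claim follows.

\emph{Step 2: an upper bound in conditional mean.} The spherical Laplacian of a smooth function $\tilde\varphi$ has mean zero. Therefore
\[
\E[\tr(P\nabla^2\tilde\varphi(R))\mid\cF]=\frac{n-k-1}{\varrho^2}\,\E[\ip{\nabla\tilde\varphi(R)}\omega\mid\cF].
\]
Apply this to convex mollifications of $\varphi$, and bound the radial derivative by a forward difference. Their Hessians are positive semidefinite and converge to $H$ wherever $\sigma_r>\sigma_{r+1}$. Since $n/\varrho^2=rn_2/b_t^2$, Fatou's lemma gives
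\[
\frac{\E[S\mid\cF]}{rn_2}\le\frac{\E[\varphi(R+\epsilon\omega)-\varphi(R)\mid\cF]}{\epsilon b_t^2}.
\]
The function $\sqrt{2\varphi}$ is $1$-Lipschitz, and $\varrho^2/n\to0$. By the Poincar\'e inequality on the sphere, both values of $\varphi$ differ from their conditional means by $o(1)$. By Lemma \ref{le:conv}, the right side is then
\[
\frac{F(u+(2\epsilon+\epsilon^2)b_t^2)-F(u)}{2\epsilon b_t^2}+o(1).
\]
Letting $\epsilon\downarrow0$, we get $\E[\bar S\mid\cF]\le F'(u)+o(1)$ for $\bar S=S/(rn_2)$.

\emph{Step 3: a lower bound.} Let $H_L$ be $H$ with its eigenvalues capped at $L$. By \eqref{eig} and Lemma \ref{le:conv}, $\tr H_L/(rn_2)$ converges to a constant $a_L$. By \eqref{Fp} and monotone convergence, $a_L\uparrow F'(u)$ as $L\to\infty$. Since
\[
S\ge\tr(PH_L)\ge\tr H_L-(k+1)L,
\]
the bounded variable $(F'(u)-\bar S)_+$ tends to zero. By Step 2,
\[
\E[(\bar S-F'(u))_+\mid\cF]=\E[\bar S\mid\cF]-F'(u)+\E[(F'(u)-\bar S)_+\mid\cF]\le o(1).
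\]
Hence $\bar S\to F'(u)$.

\emph{Step 4: the normal directions.} By \eqref{eig}, the bound \eqref{tang} applies to an orthonormal eigenbasis of the range of $H-H_L$. Thus
\[
0\le\tr H-S\le(k+1)L+\tr(H-H_L)\le(k+1)L+5C^2\big(S-\tr(PH_L)\big).
\]
After division by $rn_2$, the right side tends to $5C^2(F'(u)-a_L)$. Let $L\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Proof of Theorem \ref{th:se}}\label{ap:se}
\subsection{Conditioning}
Put $e_t=X^{(t)}-\Xs$, $h_t=R^{(t)}-\Xs$, $p_t=V^Te_t$ and $q_t=V^Th_t$. With $Q=\mu\Sigma^T\Sigma$, $\Lambda=I-Q$ and $w=\mu\Sigma^TU^T\boldsymbol n$, Module A becomes
\[
q_{t+1}=\Lambda p_t+w.
\]
The vector $w$ is independent of $V$, and $\ell_n\|w\|^2\to\varsigma$.

As in \cite{vamp,tak}, we reveal $V$ through the successive queries $e_0\mapsto p_0$, $q_1\mapsto h_1$, $e_1\mapsto p_1$, and so on. Given the past, $V$ is a Haar isometry between the orthogonal complements of the revealed spans. Each answer is therefore a sum of two parts. The first is the known image of the projection of the query onto the revealed span. The second is uniform on a sphere in the complement, with radius equal to the distance from the query to that span. We generate the uniform directions by projecting and normalizing independent Gaussians $g_0,G_1,g_1,G_2,\dots$, where $g_j\sim\mathcal N(0,I/n)$.

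When $\ell=0$, the norm of $\Lambda$ diverges, so we measure errors in the norm $|p|_Q^2=p^T(I+Q)p$. We have $\|Q\|_{\rm op}=O(1/\ell_n)$ and $\mu\|\boldsymbol n\|^2=O(1)$. Hence, with $C=O(1)$,
\begin{equation}\label{Qn}
|p^T\Lambda p'|\le|p|_Q|p'|_Q,\qquad \sqrt{\ell_n}\,\|\Lambda p\|+|w^Tp|\le C|p|_Q,\qquad \sqrt{\ell_n}\,|p|_Q\le C\|p\|.
\end{equation}
Also $|g_j|_Q=O(1)$. Since $\tr\Lambda/n\to0$ and $n\ell_n\to\infty$, Chebyshev's inequality gives
\begin{equation}\label{lln}
g_i^Tg_j\to\delta_{ij},\quad g_i^T\Lambda g_j\to0,\quad \ell_ng_i^T\Lambda^2g_j\to\chi\delta_{ij},\quad g_i^Tw\to0,\quad \ell_ng_i^T\Lambda w\to0.
\end{equation}
In the same way, $\ell_n\ip{G_i}{G_j}\to\delta_{ij}$ and $\ip\Xs{G_j}\to0$.

\subsection{Induction}
The induction hypothesis at time $t$ has three parts.
\begin{itemize}
\item[(i)] For $0\le s\le t$ and $1\le s'\le t$, we have $\|e_s\|_F^2\to\tau_s$, $\on{e_s}=O(1)$ and $\ip{e_s}{h_{s'}}\to0$.
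\item[(ii)] With random coefficients of size $O(1)$, we have $\on{h_s-\sum_{j\le s}b_{sj}G_j}\to0$ for $1\le s\le t$, and $|p_s-\sum_{j\le s}a_{sj}g_j|_Q\to0$ for $0\le s<t$.
\item[(iii)] The Gram matrices of $(e_s)_{0\le s\le t}$ and of $(\sqrt{\ell_n}h_s)_{1\le s\le t}$ have inverses of size $O(1)$.
\end{itemize}
It holds at $t=0$. Assume it at time $t$. By (iii), $\tau_t>0$, and so $u_{t+1}>0$. By (i) and (iii), the joint Gram matrix of the two families has diagonal blocks $O(1)$ and off-diagonal blocks $o(\sqrt{\ell_n})$, and so does its inverse. The same holds with $e_t$ omitted.

\emph{The query $e_t\mapsto p_t$.} By this block structure and (i), the projection of $e_t$ onto the revealed span has coefficients $O(1)$ on the $e_s$ and $o(\ell_n)$ on the $h_s$. By \eqref{Qn}, $|q_s|_Q=O(1/\ell_n)$, so the latter terms contribute $o(1)$ to $p_t$ in $|\cdot|_Q$. The projection of $g_t$ onto the revealed span has Euclidean norm $O(n^{-1/2})$, and hence $Q$-norm $o(1)$. This proves (ii) for $p_t$. By \eqref{Qn} and \eqref{lln}, for $0\le s,s'\le t$,
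\begin{equation}\label{modA}
p_s^Tq_{s'+1}\to0,\qquad \ell_nq_{s+1}^Tq_{s'+1}=\chi\ip{e_s}{e_{s'}}+\varsigma+o(1).
\end{equation}
Thus $\ell_n\|h_{t+1}\|_F^2\to u_{t+1}$. Since $\chi>0$, the second part of (iii) extends to time $t+1$.

\emph{The query $q_{t+1}\mapsto h_{t+1}$.} By \eqref{modA} and the block structure, the projection of $q_{t+1}$ has coefficients $o(1)$ on the $p_s$ and $O(1)$ on the $q_s$. Let $\varrho$ be its distance to the revealed span. The joint Gram matrix of $(p_s)_{s\le t}$ and $(\sqrt{\ell_n}q_s)_{s\le t+1}$ has an inverse of size $O(1)$. Hence $b_{t+1}=\sqrt{\ell_n}\varrho$ and its reciprocal are $O(1)$. We obtain
\[
h_{t+1}=\sum_{s\le t}o(1)\,e_s+\sum_{s\le t}O(1)\,h_s+\omega,
\]
where $\omega$ is uniform on the sphere of radius $\varrho$ orthogonal to $\cE=\operatorname{span}(e_0,\dots,e_t,h_1,\dots,h_t)$.

The projection of $G_{t+1}$ onto $\cE$ has Frobenius norm $O((rn_2)^{-1/2})$, so $\on{\omega-b_{t+1}G_{t+1}}\to0$. This proves (ii) for $h_{t+1}$. It also shows that $R=R^{(t+1)}$ satisfies \eqref{rep} with a fresh component, and that $\|b\|^2\to u:=u_{t+1}$.

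\emph{Module B.} Put $Z=\D(R)$ and $Y=Z-\alpha_{t+1}R$. Lemma \ref{le:div} gives $\alpha_{t+1}/\ell_n\to F'(u)$. Lemma \ref{le:conv} then gives
\[
\ip Y{G_j}=b_jF'(u)-F'(u)b_j+o(1)\to0.
\]
By \eqref{norms}, $|\ip YM|\le O(1)\on M$ for all $M$. Therefore $\ip Y{h_s}\to0$ for $s\le t+1$, and likewise $\ip\Xs{h_s}\to0$. We also have $\ip ZR=\|Z\|_F^2\to F(u)$, $\ip Z{h_{t+1}}\to uF'(u)$ and $\ell_n\|R\|_F^2\to\ell+u$. It follows that
\[
\ip YR\to F_1(u),\qquad \ip Y\Xs\to F_1(u),\qquad \|Y\|_F^2\to F_2(u).
\]
These limits prove the stated convergences at time $t+1$. Together with \eqref{modA} and $\on Z\le\on R$, they prove (i).

Finally, $[Y,R]=0$, so Lemma \ref{le:fresh} shows that $\dist(Y,\cE)$ is bounded away from zero. Since $\Xs=-e_0\in\cE$, we have $\dist(e_{t+1},\cE)=|c_{t+1}|\dist(Y,\cE)$. If $\tau_{t+1}\ne1$, then $c_{t+1}$ has a nonzero limit, and the first part of (iii) follows. In either case $\tau_{t+1}>0$.\hfill$\square$

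\section{Proof of Theorem \ref{th:exact}}\label{ap:exact}
If some $\tau_s$ with $s\ge1$ were $1$, then \eqref{se} would be periodic. So Theorem \ref{th:se} applies at every fixed time. A small Frobenius error does not prevent \eqref{div} from blowing up, and we must keep the error small in operator norm at all times. For this we adapt the idea of virtual sequences from St\"oger and Zhu \cite{sz}. Constants $C$ below do not depend on $n$, $\epsilon$ or $t_0$.

\subsection{Linearization}
Let $\Psi(h)$ be the output error of Module B at input $\Xs+h$, so that $h_{t+1}=B\Psi(h_t)$. Let $P_T$ project onto the tangent space $T$ of the rank-$r$ matrices at $\Xs$. Put $J=(P_T-\frac dnI)/(1-\frac dn)$ and $N=\Psi-J$. We claim that, on the ball $\on h\le\epsilon$ with $\epsilon$ small,
\begin{equation}\label{loc}
\|N(h)-N(h')\|_F\le C\epsilon\|h-h'\|_F,\qquad \on{N(h)}\le C\on h.
\end{equation}
On this ball, the top $r$ singular values of $\sqrt rR$ are separated from the others by a constant. The resolvent contour formula for $\D$ then gives $\|H-P_T\|_{\rm op}\le C\epsilon$. By \eqref{div} and Mirsky's inequality, $\alpha-d/n$ is bounded by $C\epsilon^2$ and is $C\epsilon$-Lipschitz. With $W=R-Z$ and $j=\alpha/(1-\alpha)$, we have
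\[
\Xs+\Psi(h)=\Big(1-\frac{(j+j^2)\|W\|_F^2}{\|Z\|_F^2+j^2\|W\|_F^2}\Big)(Z-jW).
\]
Here $\on W\le\on h$, $\|W\|_F\le C\on h$ and $Z-\Xs=h-W$. These facts give \eqref{loc}.

Extend $N$ to all $h$ by first clipping the singular values of $h$ at $\epsilon/\sqrt r$. Clipping is the Frobenius projection onto the ball, so \eqref{loc} now holds everywhere. Write $\hat\Psi=J+N$ for the extended map.

\subsection{The Linear Dynamics}
Let $W_k=(BJ)^kB$ and $\sqrt\kappa<\theta<\theta_1=\sqrt{\kappa_1}$. We use three published facts.
\begin{itemize}
\item Haar orthogonal conjugation makes bounded matrices with limiting spectral laws asymptotically free \cite{cs}.
\item A GOE matrix and a strongly convergent deterministic family converge strongly together. That is, norms of polynomials converge along with their normalized traces \cite[Sec.~4.2]{fsw}.
\item The product of two free centered elements has spectral radius equal to the product of their $L^2$ norms \cite[Prop.~4.1]{hl}.
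\end{itemize}
The matrix $V^TP_TV$ has the law of the range projection of a real Wishart matrix of rank $d$. That Wishart matrix is a corner of a polynomial in a larger GOE matrix and two coordinate projections. Its nonzero spectrum stays away from zero because $\gamma<1$. So $(B,J)$ converges strongly to a free centered pair, with variances $\chi/\ell$ and $\gamma/(1-\gamma)$.

The product of these variances is $\kappa$. Hence $\|(BJ)^{k_0}\|_{\rm op}\le\theta^{k_0}$ for some fixed $k_0$, with probability tending to one. By submultiplicativity,
\begin{equation}\label{pow}
\|(BJ)^k\|_{\rm op}+\|W_k\|_{\rm op}\le C\theta^k\qquad\text{for all }k\ge0.
\end{equation}

The mean $\E W_k$ commutes with all orthogonal maps preserving $T$, so it is a combination of $I$ and $J$. By freeness, $\E\tr W_k/n$ and $\E\tr(W_kJ)/n$ tend to zero. Thus $\|\E W_k\|_{\rm op}\to0$. For bounded vectors $s,s'$ independent of $V$, the form $\ip s{W_ks'}$ is Lipschitz in $V$. The law of $B$ is the same on both components of the orthogonal group. Concentration on $SO(n)$ \cite{meckes} therefore gives, for fixed $k$ and $\eta>0$ and large $n$,
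\begin{equation}\label{iso}
\Pr\big(|\ip s{W_ks'}|>\eta\big)\le2e^{-c_{k,\eta}n}.
\end{equation}

Choose $t_0$ such that $2\sqrt{u_t}<\epsilon$ for all $t\ge t_0$. Define $\hat h_{t_0}=h_{t_0}$ and $\hat h_{t+1}=B\hat\Psi(\hat h_t)$. Then
\[
\hat h_t=(BJ)^{t-t_0}h_{t_0}+\sum_{t_0\le i<t}W_{t-1-i}N(\hat h_i).
\]
For small $\epsilon$, induction using \eqref{loc} and \eqref{pow} gives, with probability tending to one,
\begin{equation}\label{frob}
\|\hat h_t\|_F\le C\theta_1^{t-t_0}\qquad\text{for all }t\ge t_0.
\end{equation}
It remains to show that $\hat h_t=h_t$.

\subsection{Operator Norm Control}
Let $\cF$ be generated by the queries and answers up to $h_{t_0}$, and let $\cE=\operatorname{span}(e_0,\dots,e_{t_0-1},h_1,\dots,h_{t_0})$. Take a deterministic set $\mathcal Z$ of $e^{O(n_2)}$ unit rank-one matrices such that $\|M\|_{\rm op}\le2\max_{z\in\mathcal Z}|\ip zM|$ for all $M$. Let $\bar z$ be the normalized projection of $z$ onto $\cE^\perp$. By (i)--(iii) of Appendix \ref{ap:se}, $\max_z\|\bar z-z\|_F=O_P(r^{-1/2})$.

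Let $\zeta$ be the normalized projection onto $\cE^\perp$ of an independent uniform unit vector $\zeta_0$. Then $\|\zeta-\zeta_0\|_F\to0$. For each $z$, put
\[
x=\frac{\bar z-\zeta}{\|\bar z-\zeta\|_F},\qquad O=I-2xx^T,\qquad h'_{t_0}=h_{t_0},\qquad h'_{t+1}=OBO\,\hat\Psi(h'_t).
\]
The reflection $O$ of $\mathbb R^n$ exchanges $\bar z$ and $\zeta$ and fixes $\cE$ pointwise. Given $\cF$ and $\zeta$, the matrix $OV$ thus has the same law as $V$ given $\cF$. So each of $V$ and $OV$ is conditionally independent of $\zeta$. A union bound gives, with probability tending to one,
\begin{equation}\label{zeta}
|\ip\zeta y|\le Cr^{-1/2}\|y\|_F\quad\text{for }y\in\{\bar z,\hat h_t,J\hat h_t,N(\hat h_t),h'_t\},
\end{equation}
for all $z\in\mathcal Z$ and $t_0\le t\le n$. In particular, $\|\bar z-\zeta\|_F\to\sqrt2$ uniformly.

Apply \eqref{iso} to the vectors $z,\zeta_0,Jz,J\zeta_0$, noting that $|\mathcal Z|=e^{o(n)}$. Using \eqref{pow} for large $k$, we get
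\begin{equation}\label{small}
\max_z\ \max_{s,s'\in\{\bar z,x,Jx\}}\ \sum_{k\ge0}\theta_1^{-k}|\ip s{W_ks'}|\to0\quad\text{in probability}.
\end{equation}

The difference $D_t=\hat h_t-Oh'_t$ satisfies $D_{t_0}=0$ and $D_{t+1}=BJD_t+Bf_t$, where
\begin{equation}\label{force}
f_t=(J-OJO)(\hat h_t-D_t)+2\ip x{N(\hat h_t)}x+O\big(N(\hat h_t)-N(h'_t)\big).
\end{equation}
Hence $D_t=\sum_{t_0\le i<t}W_{t-1-i}f_i$. For a scalar sequence, write $\|y_t\|_\ast=\max_{t_0\le t\le n}\theta_1^{t_0-t}|y_t|$. Define
\begin{align*}
a&=\big\||\ip x{\hat h_t}|+|\ip x{J\hat h_t}|+|\ip x{N(\hat h_t)}|\big\|_\ast,&q&=\big\|\|D_t\|_F\big\|_\ast,\\
p&=\big\||\ip{\bar z}{D_t}|+|\ip x{D_t}|+|\ip{Jx}{D_t}|\big\|_\ast,&\Omega&=\big\|\|\hat h_t\|_{\rm op}\big\|_\ast.
\end{align*}
For every $y$,
\[
(J-OJO)y=2\ip xyJx+2\ip{Jx}yx-4\ip xy\ip x{Jx}x.
\]
So the first two terms of \eqref{force} are combinations of $x$ and $Jx$, with coefficients at most $C(a+p)$ in $\|\cdot\|_\ast$. Since $\|\hat h_t-h_t'\|_F\le2|\ip x{\hat h_t}|+\|D_t\|_F$, the norm of the third term is at most $C\epsilon(a+q)$ in $\|\cdot\|_\ast$. By \eqref{pow} and \eqref{small}, uniformly in $z$,
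\[
q\le C(a+p+\epsilon q),\qquad p\le o_P(1)(a+p)+C\epsilon(a+q).
\]
For small $\epsilon$, these imply $q\le Ca$ and $p\le C\epsilon a$ with probability tending to one.

Now $\ip{\bar z}{\hat h_t}=\ip{\bar z}{D_t}+\ip\zeta{h'_t}$ and $\|h'_t\|_F\le\|\hat h_t\|_F+\|D_t\|_F$. By \eqref{frob} and \eqref{zeta},
\[
\Omega\le C(\epsilon+r^{-1/2})\max_za+O_P(r^{-1/2}).
\]
On the other hand, $\|Jh\|_{\rm op}+\|N(h)\|_{\rm op}\le C\|h\|_{\rm op}$. Together with \eqref{frob} and \eqref{zeta}, this gives $\max_za\le C\Omega+O_P(r^{-1/2})$. For small $\epsilon$, we conclude that $\sqrt r\,\Omega=O_P(1)$.

Given $\eta>0$, we can thus choose a fixed $t_1$ such that $\on{\hat h_t}\le\epsilon$ for $t_1\le t\le n$, with probability at least $1-\eta$ for large $n$. For $t>n$, the same bound follows from \eqref{frob}. For $t_0\le t\le t_1$, Lemma \ref{le:conv} and the choice of $t_0$ give $\on{h_t}\le\epsilon$ with probability tending to one. So clipping never occurs, and $\hat h_t=h_t$ for all $t\ge t_0$.

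As $\eta$ is arbitrary, \eqref{all} follows from \eqref{frob}, with Theorem \ref{th:se} covering $t<t_0$. Theorem \ref{th:se} and \eqref{all} give the uniform convergence to $\tau_t$. Finally, $\tau_t>0$ and $\tau_{t+1}/\tau_t\to\kappa$ by \eqref{exp}, so \eqref{all} fails for $\kappa_1<\kappa$.\hfill$\square$

\section{Proofs of Theorem \ref{th:pt} and Corollary \ref{co}}\label{ap:pt}
\subsection{Proof of Theorem \ref{th:pt}}
Put $a=(1+\rho)u$ and
\[
b=\int\min\Big(x,\frac{\rho u^2}x\Big)d\nu,\qquad
b'=\int_{x\ge\sqrt\rho u}\frac{\rho u^2}x\,d\nu+\int_{x<\sqrt\rho u}(2\sqrt\rho\,u-x)\,d\nu.
\]
Comparing integrands gives $0<b\le b'\le\rho\iota u^2$ and $b'+2b\le3\sqrt\rho\,u$. By \eqref{spike}, $F_2=F=1+a+b'$ and $F_1=1-b\ge0$. Thus $\xi^\ast=\sup_u g(u)/a$, and
\begin{equation}\label{ga}
g(u)-a=\frac{b'(1-a)+b(2-b)-a^2}{1+a+b'},\qquad 1-F+2uF'=a+b'+2b.
\end{equation}

(a) Here $\chi=1/(\xi(1+\rho))$, so $u_t\le1/(1+\rho)$ and $b\le\sqrt\rho\,u_t\le1/2$. Hence $\tau_t<1$ for all $t\ge1$, and Theorem \ref{th:se} applies. By \eqref{ga}, success is equivalent to $\tau_t\to0$. The definition of $\xi^\ast$ gives $\tau_t\le(\xi^\ast/\xi)\tau_{t-1}$.

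If $\xi<\xi^\ast$, there is $\tau\in(0,1)$ with $g(\chi\tau)>\tau$. The function $g$ is nondecreasing, because $F_1\ge0$ is nonincreasing and $F$ is increasing. By induction, $\tau_t\ge\tau$ for all $t$.

(b) For $a\le1$, \eqref{ga} gives $g\ge a-a^2$, so $\xi^\ast\ge1$. If $3\rho\iota\le(1+\rho)^2$, the numerator in \eqref{ga} is less than $3b'-a^2\le0$. Hence
\begin{equation}\label{strict}
g(u)<(1+\rho)u\qquad\text{for all }u>0.
\end{equation}
Conversely, as $u\to0$, both $b/u^2$ and $b'/u^2$ tend to $\rho\iota$ if $\iota<\infty$, and $b'/u^2\to\infty$ otherwise. If $3\rho\iota>(1+\rho)^2$, the numerator is therefore positive for small $u$, and $\xi^\ast>1$.

(c) By \eqref{ga}, $g-a\le b'+2b\le3\sqrt\rho\,u$. For sharpness, let $\nu$ have mass $1-\epsilon$ at $\sqrt\rho\,u$, and place the remaining mass at one point so that the mean is one. Then $b'\ge b\ge(1-\epsilon)\sqrt\rho\,u$, so $g-a\ge3(1-\epsilon)\sqrt\rho\,u-O(u^2)$. Let $u,\epsilon\to0$.\hfill$\square$

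\subsection{Proof of Corollary \ref{co}}
Here $\chi=\ell(1/\delta-1)$, which gives the stated $\kappa<1$. It suffices to show that $g(u)\le\beta u/(1-\gamma)$ for all $u>0$, since then $\tau_t\le\kappa^t$.

For $u\ge1$, this follows from $g\le1\le\beta$. For small $\ell$, the expansion \eqref{exp} is uniform over the admissible $\nu$, and its quadratic coefficient is at most $-\eta/2$. So the inequality holds on an interval $(0,u_0]$ that does not depend on $\ell$ or $\nu$.

Suppose that it fails somewhere in $[u_0,1]$ for a sequence of admissible pairs $(\ell^{(k)},\nu^{(k)})$ with $\ell^{(k)}\to0$. We may assume $\nu^{(k)}\to\nu$, and then $\nu$ is admissible. Fix $u$. For each $k$, choose a finite problem whose parameters are within $1/k$ of $(\rho,\ell^{(k)},\nu^{(k)})$. Take it large enough that $\|\D(\Xs+\sqrt uG)\|_F^2$ is within $1/k$ of $F^{(k)}(u)$ with probability at least $1-1/k$.

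This sequence of problems has $\ell=0$, so Lemma \ref{le:gauss} gives $F^{(k)}(u)\to F(u)$. The functions are convex in $\sqrt u$, and the limit is continuously differentiable. Hence the functions and their derivatives converge uniformly on $[u_0,1]$. Then $g^{(k)}\to g$ uniformly there, which contradicts \eqref{strict}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{rfp} B. Recht, M. Fazel, and P. A. Parrilo, ``Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization,'' \emph{SIAM Rev.}, 2010.
\bibitem{dg} D. Donoho and M. Gavish, ``Minimax risk of matrix denoising by singular value thresholding,'' \emph{Ann. Statist.}, 2014.
\bibitem{almt} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, 2014.
\bibitem{svp} P. Jain, R. Meka, and I. S. Dhillon, ``Guaranteed rank minimization via singular value projection,'' in \emph{Proc. NIPS}, 2010.
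\bibitem{niht} J. Tanner and K. Wei, ``Normalized iterative hard thresholding for matrix completion,'' \emph{SIAM J. Sci. Comput.}, 2013.
\bibitem{sz} D. St\"oger and Y. Zhu, ``Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity,'' arXiv:2408.13276.
\bibitem{wcxy} X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, ``Rank-optimal sample complexity of Riemannian Gauss-Newton for low-rank matrix recovery,'' arXiv:2611.01542.
\bibitem{rg} E. Romanov and M. Gavish, ``Near-optimal matrix recovery from random linear measurements,'' \emph{Proc. Natl. Acad. Sci.}, 2018.
\bibitem{tarm} Z. Xue, X. Yuan, J. Ma, and Y. Ma, ``TARM: A turbo-type algorithm for affine rank minimization,'' arXiv:1802.03704, version of Feb. 2018.
\bibitem{bm} M. Bayati and A. Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, 2011.
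\bibitem{vamp} S. Rangan, P. Schniter, and A. K. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{tak} K. Takeuchi, ``Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements,'' \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{bmn} R. Berthier, A. Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' \emph{Inf. Inference}, 2020.
\bibitem{lwf} M. Lovig, T. Wang, and Z. Fan, ``On universality of non-separable approximate message passing algorithms,'' arXiv:2506.23010.
\bibitem{fletcher} A. K. Fletcher, S. Rangan, S. Sarkar, and P. Schniter, ``Plug-in estimation in high-dimensional linear inverse problems: A rigorous analysis,'' arXiv:1806.10466.
\bibitem{taksub} K. Takeuchi, ``Generalized orthogonal approximate message-passing for sublinear sparsity,'' arXiv:2512.03326.
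\bibitem{rta} K. R. R. Ranasinghe, T. Takahashi, and G. T. F. de Abreu, ``On the state evolution of approximate message passing with discontinuous denoisers,'' arXiv:2610.08256.
\bibitem{cst} E. J. Cand\`es, C. A. Sing-Long, and J. D. Trzasko, ``Unbiased risk estimates for singular value thresholding and spectral estimators,'' \emph{IEEE Trans. Signal Process.}, 2013.
\bibitem{ds1} R. B. Dozier and J. W. Silverstein, ``On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices,'' \emph{J. Multivariate Anal.}, 2007.
\bibitem{gd} M. Gavish and D. L. Donoho, ``The optimal hard threshold for singular values is $4/\sqrt3$,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{ds2} R. B. Dozier and J. W. Silverstein, ``Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices,'' \emph{J. Multivariate Anal.}, 2007.
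\bibitem{bgn} F. Benaych-Georges and R. R. Nadakuditi, ``The singular values and vectors of low rank perturbations of large rectangular random matrices,'' \emph{J. Multivariate Anal.}, 2012.
\bibitem{bdf} J. Bigot, C. Deledalle, and D. F\'eral, ``Generalized SURE for optimal shrinkage of singular values in low-rank matrix denoising,'' arXiv:1605.07412.
\bibitem{hansen} N. R. Hansen, ``On Stein's unbiased risk estimate for reduced rank estimators,'' \emph{Statist. Probab. Lett.}, 2018.
\bibitem{cs} B. Collins and P. \'Sniady, ``Integration with respect to the Haar measure on unitary, orthogonal and symplectic group,'' \emph{Comm. Math. Phys.}, 2006.
\bibitem{fsw} Z. Fan, Y. Sun, and Z. Wang, ``Principal components in linear mixed models with general bulk,'' \emph{Ann. Statist.}, 2021; arXiv:1903.09592.
\bibitem{hl} U. Haagerup and F. Larsen, ``Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras,'' \emph{J. Funct. Anal.}, 2000.
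\bibitem{meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.
\end{thebibliography}
\end{document}
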